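# The Price of Anarchy of Multi-layer First-price Auctions with Bid-shading Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad impression is often sold through several layers of first-price auctions, in which each exchange forwards a bid to the next layer. We ask how much welfare survives when the exchanges, like the bidders, shade their bids to maximize surplus. We consider one impression and a tree of first-price auctions with at most $L$ layers and no reserve prices. Values may be arbitrarily correlated among the bidders of one auction but are independent across auctions. We determine the worst-case ratio of equilibrium welfare to optimal welfare exactly, for every $L$. It equals

$$1-e^{-1}-e^{-3/2}-e^{-47/24}-\cdots\qquad(L\text{ exponential terms}),$$

which is also the limiting failure probability of the secretary problem with $L$ choices. The ratio is $0.632$ for one layer, $0.409$ for two and $0.268$ for three, and it is asymptotic to a constant multiple of $L^{-3/(2e)}e^{-L/e}$. The exponential rate is the same when all values are independent. If values may be correlated across auctions, two layers already admit no positive guarantee.

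## 1 Introduction

A demand-side platform (DSP) seldom bids directly to a publisher. It bids in an exchange, the exchange bids in a header auction, and further exchanges may sit in between. Si, Gultekin, Blanchet and Flores [21] study bidding in such multi-layer first-price auctions. Their DSP has a value $U$, estimates the probability $F(b)$ that a bid $b$ survives every layer, and maximizes the surplus $(U-b)F(b)$. Their key assumption is that the competition on different exchanges is independent. The exchanges are passive in their model: each forwards its highest bid unchanged.

An exchange, however, faces the same problem as a DSP. If its highest incoming bid is $t$, then winning the impression is worth $t$ to it, and forwarding $b$ earns $t-b$ upon winning. It can therefore run the same bidding algorithm with $t$ in place of $U$. This paper asks what happens to the market when every layer does so.

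We measure the outcome by the *price of anarchy*, the smallest possible ratio of equilibrium welfare to optimal welfare. With passive exchanges the tree is a single first-price auction, and the ratio is at least $1-1/e$ at any depth [24]. With shading exchanges, margins accumulate along each path. A valuable buyer far from the publisher can then lose to a much less valuable buyer nearby.

The standard analysis does not apply to this game, for two reasons. First, a DSP that raises its bid does not control the bid that reaches the header auction. Second, the bid that defeats it in a lower auction may never be paid, so the loss cannot be charged to revenue. We handle both difficulties by an induction over subtrees, in which each exchange is described by its optimal expected margin.

Our contributions are as follows.

(1) We find the exact price of anarchy $\rho_L$ of markets with at most $L$ layers, when values are independent across auctions and arbitrary within an auction (Theorem 1). The guarantee needs no regularity, symmetry or no-overbidding condition, and an explicit equilibrium attains it.

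(2) We examine the independence assumption in both directions. For fully independent values and $L\ge2$, the price of anarchy lies between $\rho_L$ and $3e^{-L/e}$ (Proposition 3). With correlation across auctions, it is zero for two layers (Proposition 4).

(3) We prove that $1-\rho_L$ is the limiting success probability of the $L$-choice secretary problem of Gilbert and Mosteller [12] (Theorem 2). Thus the loss of $1/e$ in a first-price auction and the secretary's success probability of $1/e$ are the first terms of the same sequence.

(4) We obtain the sharp asymptotics $\rho_L\sim K L^{-3/(2e)}e^{-L/e}$, with a series formula for $K$ (Theorem 3). By (3), this also gives the asymptotics of the Gilbert–Mosteller constants.

Section 2 sets up the game. Section 3 determines the price of anarchy, and Section 4 studies its dependence on the number of layers. Section 5 concludes. The proofs are in Appendix A.

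### 1.1 Related Work

For one first-price auction with correlated values, Syrgkanis and Tardos [24] prove the guarantee $1-1/e$, and Syrgkanis [23] shows that it is tight; see the survey [20]. This is the closest earlier result, and it is the case $L=1$ of Theorem 1. Our Lemma 2 extends their randomized deviation, and our worst-case market reuses the device of two bidders with a common value. Charging a bidder's shortfall to payments follows Hartline, Hoy and Taggart [13]. Resampling other players' values is a standard tool in this literature. For independent values and one layer, Jin and Lu [15] obtain the exact ratio $1-1/e^2$.

The accumulation of margins is Spengler's double marginalization [22], and Perakis and Roels [19] bound its cost in supply chains. In advertising, Feldman et al. [10] and Balseiro, Candogan and Gurkan [5] study the mechanisms and profits of intermediaries. Other multi-level models consider mediators acting for their clients [2], bidding groups [4] and a monopolist intermediary [17]. Bădică and Bădică [3] evaluate the inefficiency of multi-tier ad routing numerically. We are not aware of an earlier tight welfare guarantee for a tree of first-price auctions with strategic intermediaries.

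The constants $1,3/2,47/24,\dots$ go back to Gilbert and Mosteller [12]. Matsui and Ano [18] and Chan and Chen [8] characterize them for any number of choices. Ezra, Feldman and Nehama [9] show that the loss in such problems decays exponentially with the number of choices. We have not found the sharp asymptotics in this literature. The logarithmic term in Theorem 3 is of Bramson's type [6], and the same term occurs for related recursions [1, 14]. The steepness comparison in Lemma 4 is the classical one of Kolmogorov, Petrovskii and Piskunov [16].

## 2 Preliminaries on Multi-layer Auctions and Equilibria

A market is a finite rooted tree. The root $o$ is the publisher's header auction and has depth $0$. The other internal nodes are exchanges, and the leaves are DSPs. We call every internal node an *auction*. The market has at most $L$ layers if every DSP has depth at most $L$.

Values and bids lie in a bounded interval $[0,\bar v]$. The features of the impression are fixed and public, and DSP $i$ observes its own value $v_i$. The *group* of an auction is the set of DSPs that are its children. The following is the counterpart, for values, of the independence assumption in [21].

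**Assumption 1.** *The value vectors of different groups are independent. Within a group, the joint distribution is arbitrary.*

Play proceeds from the leaves to the root, and players may randomize independently. Each DSP submits a bid to its parent. An exchange $a$ observes only its children's bids, whose maximum we denote by $t_a$, and then submits a bid $b_a$ to its parent. Every auction selects its highest bidder, breaking ties by a fixed priority order.

The selected children form a *winning path* from the root to the DSP that receives the impression. Each non-root node on this path pays its bid to its parent. The winning DSP $i$ earns $v_i-b_i$, an exchange $a$ on the path earns $t_a-b_a$, and the publisher earns $t_o$. Everyone else earns zero. The payoffs sum to the winner's value, whose expectation is the *welfare*. The optimal welfare is $\mathrm{OPT}=\mathbb E\max_i v_i$.

Fix a strategy profile. Let $G_a(b)$ be the probability that $a$ lies on the winning path when it bids $b$. Given $b$, this event depends only on values and randomization outside the subtree of $a$. By Assumption 1 it is independent of everything that $a$ observes, even after a deviation below $a$. Beliefs therefore play no role, and perfect Bayesian equilibrium takes the following form.

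**Definition 1** (Equilibrium). A strategy profile is an equilibrium if

1. no DSP gains in expectation by changing its strategy; and
2. for every exchange $a$ and every vector of incoming bids, with maximum $t$, the bid of $a$ maximizes $(t-b)G_a(b)$.

Let $\mathrm{PoA}_L$ be the infimum of welfare divided by $\mathrm{OPT}$, over all equilibria of all markets that have at most $L$ layers, satisfy Assumption 1 and have $\mathrm{OPT}>0$. We do not claim that every market has an equilibrium. The equilibria used in our examples are constructed explicitly.

For an exchange $a$ in equilibrium, define

$$\pi_a(t)=\sup_b\,(t-b)G_a(b).$$

This function is convex, nondecreasing and $1$-Lipschitz, with $\pi_a(0)=0$. Its left derivative $x_a$ is nondecreasing and takes values in $[0,1]$. For the root, put $\pi_o(t)=t$ and $x_o\equiv1$. The expected payoff of any auction $a$ is then

$$\mathbb E\,\pi_a(t_a)=\int_0^{\bar v}x_a(z)\,\mathbb P(t_a\ge z)\,dz. \tag{1}$$

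If $b$ is optimal at $t>0$, then $G_a(b)$ is a subgradient of $\pi_a$ at $t$, so $G_a(b)\ge x_a(t)$. Hence a child of $a$ that outbids all its siblings with a bid $z>0$ wins with conditional probability at least $x_a(z)$. In particular, for an exchange $c$ with parent $a$,

$$G_c(z)\ge \mathbb P(t_a<z)\,x_a(z). \tag{2}$$

## 3 The Exact Price of Anarchy

Define functions on $[0,\infty)$ by

$$\omega_0\equiv1,\qquad \omega_{k+1}(s)=\min\Big\{1,\int_0^s\omega_k(r)\,dr\Big\}. \tag{3}$$

Let $s_0=0$, and let $s_{k+1}$ solve $\int_0^{s_{k+1}}\omega_k=1$. By induction, $\omega_k$ is continuous and nondecreasing, $\omega_{k+1}\le\omega_k\le s^k/k!$, and $\omega_k(s)=1$ exactly when $s\ge s_k$. In particular, $s_k$ is nondecreasing.

Put $\rho_k=\int_0^\infty\omega_k(s)e^{-s}ds$, so that $\rho_0=1$. Integration by parts gives

$$\rho_{k+1}=\int_0^{s_{k+1}}\omega_k(s)e^{-s}\,ds=\rho_k-e^{-s_{k+1}}. \tag{4}$$

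**Theorem 1.** *For every $L\ge1$,*

$$\mathrm{PoA}_L=\rho_L=1-\sum_{k=1}^L e^{-s_k},$$

*and the infimum is attained.*

Table 1 lists the first values. In the header-and-exchange structure of [21], shading by the exchanges lowers the guarantee from $63.2\%$ to $40.9\%$.

Table 1: The price of anarchy for small $L$

| $L$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $s_L$ | $1$ | $3/2$ | $47/24$ | $2761/1152$ | $4162637/1474560$ |
| $\rho_L$ | 0.6321 | 0.4090 | 0.2679 | 0.1769 | 0.1175 |

Theorem 1 follows from Propositions 1 and 2 below.

### 3.1 Welfare Guarantee

Fix an equilibrium. For $x\in[0,1]$, let

$$W_k(x)=\int_x^1\omega_k\big(\ln(1/q)\big)\,dq.$$

This function is convex, nonincreasing and $1$-Lipschitz, with $W_k(1)=0$. When an auction at depth $k$ wins rarely, players above it must be collecting money. The function $W_k$ measures how much, and the first lemma carries this measure through one exchange.

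**Lemma 1.** *Let $c$ be an exchange whose parent $a$ has depth $k$. For every $v\in[0,\bar v]$,*

$$\int_0^v W_{k+1}(x_c(z))\,dz\le\int_0^v\big[W_k(x_a(z))+x_a(z)\,\mathbb P(t_a\ge z)\big]dz .$$

The second lemma supplies a deviation for a DSP. The deviation does not depend on how the exchanges above it behave.

**Lemma 2.** *Let $k\ge0$ and $0\le y<v$. There is a random bid $B\in[y,v]$, whose law depends only on $(k,y,v)$, such that for every $t\ge0$ and every measurable $x$ with values in $[0,1]$,*

$$\mathbb E\big[(v-B)\,x(B)\,\mathbb I\{B>t\}\big]+\int_y^v\big[W_k(x(z))+x(z)\,\mathbb I\{z\le t\}\big]dz\ \ge\ \rho_{k+1}(v-y).$$

Both lemmas draw on the payoff (1) of the parent auction. The lower limit $y$ lets us divide that payoff between the parent's exchanges and its DSPs without counting it twice.

For an auction $a$ at depth $k$, let $V_a$ be the highest value in its subtree. Let $U_a$ be the total expected payoff of the subtree, including $a$. Define

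$$f_a(v)=\rho_L\,v-\int_0^vW_k(x_a(z))\,dz,\qquad f_a^+=\max\{f_a,0\}.$$

**Proposition 1.** *Suppose Assumption 1 holds and there are at most $L$ layers. In every equilibrium, every auction $a$ satisfies $U_a\ge\mathbb E f_a^+(V_a)$.*

At the root, $f_o(v)=\rho_Lv$ and $U_o$ is the welfare. Hence $\mathrm{PoA}_L\ge\rho_L$.

### 3.2 Worst-case Markets

Our markets contain a path $a_0=o,a_1,\dots,a_L$, which we call the *spine*. The last node $a_L$ is a DSP with value $1$, and ties are broken in favor of the spine.

Fix numbers $1=q_0>q_1\ge\dots\ge q_L>0$. Put $C_{L+1}\equiv1$, and for $k=L,\dots,1$ define

$$C_k(q)=0\ \text{ on }[0,q_k],\qquad C_k(q)=\frac1q\int_{q_k}^qC_{k+1}(y)\,dy\ \text{ on }[q_k,1], \tag{5}$$

$$Q_k(b)=\max\{q\in[0,1]:C_k(q)\le b\}.$$

Here $C_k(q)$ is the bid that $a_k$ needs in order to win with probability $q$. Relation (5) says that $C_{k+1}$ is the corresponding marginal cost, in the sense of Bulow and Roberts [7].

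**Lemma 3.** *Suppose that, for $0\le k<L$, the highest bid in $a_k$ from outside the spine is $T_k=C_{k+1}(q_k\xi_k)$, where the $\xi_k$ are independent and uniform on $[0,1]$. Let $a_L$ bid $0$, and let each exchange $a_k$ bid $C_k(Q_{k+1}(t))$ when its highest incoming bid is $t$. Then:*

1. *$G_{a_k}=Q_k$ for $1\le k\le L$;*
2. *every spine player satisfies its condition in Definition 1;*
3. *on the path of play, every spine player bids $0$, and $a_k$ lies on the winning path with probability $q_k$.*

**Proposition 2.** *Take $q_k=e^{-s_k}$. Attach to each $a_k$, $0\le k<L$, two DSPs that have the common value $T_k$ and bid it. This gives an equilibrium of an $L$-layer market satisfying Assumption 1, with $\mathrm{OPT}=1$ and welfare $\rho_L$.*

**Remark.** These markets are regular in the sense used in [21]. On the interior of the support of $Q_k$, we have $b+Q_k(b)/Q_k'(b)=C_{k+1}(Q_k(b))$, which is nondecreasing.

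### 3.3 The Role of Independence

Proposition 2 uses correlation within groups. The exponential decay does not depend on it.

**Proposition 3.** *For every $L\ge2$, there is an $L$-layer market with three DSPs and mutually independent values that has an equilibrium with welfare at most $3e^{-L/e}\,\mathrm{OPT}$.*

Together with Theorems 1 and 3, this shows that the price of anarchy for independent values is $e^{-L/e}$ up to a polynomial factor. We do not determine its exact value.

Independence across auctions, on the other hand, cannot be dropped. Without it, a bid tells the exchange something about the competition upstream. We then use perfect Bayesian equilibrium in the usual sense, in which each exchange best responds to its posterior.

**Proposition 4.** *For every $\varepsilon\in(0,1/2)$, there is a two-layer market violating Assumption 1 that has a perfect Bayesian equilibrium with welfare at most $4\varepsilon\,\mathrm{OPT}$.*

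In this example, no choice of off-path beliefs would give a DSP a profitable deviation. For comparison, a single layer guarantees $1-1/e$ under any correlation.

## 4 Dependence on the Number of Layers

### 4.1 The Secretary Problem

In the $L$-choice secretary problem, $N$ candidates arrive in uniformly random order and only their relative ranks are observed. Up to $L$ of them may be chosen on arrival. Let $P_N(L)$ be the largest achievable probability that the best candidate is chosen.

**Theorem 2.** *For every $L\ge1$, $\ \rho_L=1-\lim_{N\to\infty}P_N(L)$.*

In the worst case, the $k$-th layer of auctions therefore destroys exactly the share of welfare that a $k$-th choice adds to the secretary's success probability.

### 4.2 Many Layers

**Lemma 4.** *The increments $s_{k+1}-s_k$ are nonincreasing in $k$, and each is at least $1/e$.*

It follows that $\alpha_k=e^{k-es_k}$ is nonincreasing and lies in $(0,1]$.

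**Theorem 3.** *The series $A=\sum_{k\ge1}\alpha_k\ln(1/\alpha_k)$ converges. With $\kappa=(e+A)/\sqrt{2\pi}$, as $L\to\infty$,*

$$s_L=\frac Le+\frac{3}{2e}\ln L-\frac{\ln\kappa}{e}+o(1),\qquad 
\rho_L\sim\frac{\kappa^{1/e}}{e^{1/e}-1}\;L^{-3/(2e)}\,e^{-L/e}.$$

Each additional layer thus multiplies the guarantee by a factor that tends to $e^{-1/e}\approx0.692$.

## 5 Conclusion

We determined the worst-case welfare of multi-layer first-price auctions in which exchanges shade optimally and values are independent across auctions. The guarantee is the failure probability of the multiple-choice secretary problem. The independence that permits estimation layer by layer in [21] is also what keeps the guarantee positive.

The exact constant for fully independent values remains open for $L\ge2$. So do the effects of reserve prices and of DSPs that bid along several paths. Our proof of Theorem 2 matches two recursions, and a direct reduction between the two problems would be of interest.

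## Appendix A Proofs

### Appendix A.1 Proofs of Results in Section 3

*Proof of Lemma 1.* Fix $q\in(0,1]$. Let $p=\sup\{z\in(0,v]:x_c(z)<q\}$, with $p=0$ if the set is empty. Since $x_c$ is nondecreasing,

$$\int_0^v(q-x_c(z))^+dz=qp-\pi_c(p).$$

The right side is at most $qv$. If $G_c(b)\ge q$, then $\pi_c(p)\ge q(p-b)$; this holds by definition when $b\le p$, and because $\pi_c(p)\ge0$ when $b>p$. So the right side is also at most $qb$ for every such $b$. Dividing by $q$,

$$\int_0^v\Big(1-\frac{x_c(z)}q\Big)^+dz\le\min\big\{v,\ \inf\{b:G_c(b)\ge q\}\big\}\le\int_0^v\mathbb I\{G_c(z)<q\}\,dz .$$

Multiply by $\omega_k(\ln(1/q))$ and integrate over $q$. The right side becomes $\int_0^vW_k(G_c(z))\,dz$. On the left, Fubini's theorem and (3) give, for any $x\in[0,1]$,

$$\int_x^1\Big(1-\frac xq\Big)\omega_k\big(\ln(1/q)\big)\,dq=\int_x^1\int_0^{\ln(1/y)}\omega_k(s)\,ds\,dy\ge W_{k+1}(x).$$

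Hence $\int_0^vW_{k+1}(x_c)\le\int_0^vW_k(G_c)$. Finally, $W_k$ is nonincreasing and $1$-Lipschitz, so (2) yields

$$W_k(G_c(z))\le W_k(x_a(z))+x_a(z)\,\mathbb P(t_a\ge z).\qquad\square$$

*Proof of Lemma 2.* Let $u=(v-y)e^{-s_{k+1}}$. Draw $S$ with density $\omega_k$ on $[0,s_{k+1}]$, and put $B=v-ue^{S}\in[y,v-u]$. Write $s(z)=\ln((v-z)/u)$. Then $B$ has density $\omega_k(s(z))/(v-z)$, so

$$\mathbb E\big[(v-B)x(B)\mathbb I\{B>t\}\big]=\int_y^{v-u}\omega_k(s(z))\,x(z)\,\mathbb I\{z>t\}\,dz .$$

Since $\omega_k\le1$, the left side of the claimed inequality is at least

$$\int_y^{v-u}\big[\omega_k(s(z))\,x(z)+W_k(x(z))\big]dz .$$

For fixed $s$, the convex function $x\mapsto\omega_k(s)x+W_k(x)$ has derivative $\omega_k(s)-\omega_k(\ln(1/x))$. It is therefore minimized at $x=e^{-s}$. After changing variables from $z$ to $s$, the last integral is at least

$$u\int_0^{s_{k+1}}\big[\omega_k(s)+e^sW_k(e^{-s})\big]ds=u\,e^{s_{k+1}}W_k(e^{-s_{k+1}}),$$

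because the integrand is the derivative of $e^sW_k(e^{-s})$. By (4), $W_k(e^{-s_{k+1}})=\rho_{k+1}$. ☐

*Proof of Proposition 1.* For every auction $a$, the function $z\mapsto W_k(x_a(z))$ is nonincreasing. So $f_a$ is convex with $f_a(0)=0$, and consequently $f_a^+$ is nondecreasing.

We argue by induction from the bottom of the tree. Let $a$ have depth $k\le L-1$. Let $V'$ be the largest $V_c$ over the exchanges $c$ that are children of $a$. Let $V''$ be the largest value in the group of $a$. An empty maximum is $0$. Then $V_a=\max\{V',V''\}$, and $V'$ and $V''$ are independent by Assumption 1. Put

$$Y=V'\,\mathbb I\{f_a(V')>0\},\qquad m(z)=x_a(z)\,\mathbb P(t_a\ge z).$$

Note that $f_a(Y)=f_a^+(V')\ge0$.

(1) *The exchanges below $a$.* If $c$ attains $V'$, then monotonicity of $f_c^+$ and Lemma 1 give

$$f_c^+(V_c)\ge f_c(Y)\ge f_a(Y)-\int_0^Ym(z)\,dz .$$

The terms $f_c^+(V_c)$ for the other children are nonnegative. The induction hypothesis therefore yields

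$$\sum_cU_c\ge\mathbb Ef_a(Y)-\int_0^{\bar v}m(z)\,\mathbb P(Y>z)\,dz. \tag{A.1}$$

If there are no such children, then $Y=0$ and (A.1) is trivial.

(2) *The group of $a$.* Let $\tilde Y$ be a copy of $Y$ that is independent of everything else. Consider the following deviation for a DSP $i$ in the group. It draws $\tilde Y$. If $\tilde Y<v_i$, it submits the bid $B$ of Lemma 2 for $(k,\tilde Y,v_i)$. Otherwise it bids $0$. Each deviation is unilateral, so we may evaluate all of them with the same $\tilde Y$.

Let $D_i$ be the expected payoff of this deviation, conditional on $\tilde Y$ and on the values and equilibrium bids strictly below $a$. The deviation never bids above $v_i$, so $D_i\ge0$. The bids of the siblings of $i$ are unaffected by the deviation and are at most $t_a$. Thus, when $B>t_a$, DSP $i$ wins with probability at least $x_a(B)$. On the event $\tilde Y<v_i$, Lemma 2 and $\rho_{k+1}\ge\rho_L$ give

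$$D_i\ge f_a(v_i)-f_a(\tilde Y)-\int_{\tilde Y}^{\bar v}x_a(z)\,\mathbb I\{z\le t_a\}\,dz .$$

On the event $\tilde Y\ge v_i$, we have $f_a(v_i)\le f_a^+(\tilde Y)=f_a(\tilde Y)$. Using $D_i\ge0$, we obtain in both cases

$$D_i\ge\big(f_a(v_i)-f_a(\tilde Y)\big)^+-\int_{\tilde Y}^{\bar v}x_a(z)\,\mathbb I\{z\le t_a\}\,dz .$$

The equilibrium payoff of the group is at least $\mathbb E\sum_iD_i$. In each realization, keep only the term of a DSP with $v_i=V''$. Since $\tilde Y$ is independent of $t_a$, the group earns at least

$$\mathbb E\big(f_a(V'')-f_a(\tilde Y)\big)^+-\int_0^{\bar v}m(z)\,\mathbb P(Y\le z)\,dz. \tag{A.2}$$

This also holds for an empty group, for which the first term is zero.

(3) *Summation.* By (1), the auction $a$ itself earns $\int_0^{\bar v}m$. This cancels the two integrals in (A.1) and (A.2). Moreover, $(V'',\tilde Y)$ has the same law as $(V'',Y)$. Therefore

$$U_a\ge\mathbb E\Big[f_a(Y)+\big(f_a(V'')-f_a(Y)\big)^+\Big]=\mathbb E\max\{f_a^+(V'),f_a(V'')\}=\mathbb Ef_a^+(V_a).\qquad\square$$

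*Proof of Lemma 3.* Suppose that $C_{k+1}$ is continuous, nondecreasing, and positive on $(q_k,1]$, as is true for $k=L$. Then (5) gives $C_k<C_{k+1}$ and $C_k'=(C_{k+1}-C_k)/q>0$ on $(q_k,1]$. By downward induction, each $C_k$ with $k\le L$ is continuous, less than $1$, and strictly increasing on $[q_k,1]$. Hence

$$Q_k(C_k(q))=\max\{q,q_k\},\qquad \mathbb P(T_k\le b)=\min\{1,Q_{k+1}(b)/q_k\}.$$

Since $q_0=1$, we have $G_{a_1}=Q_1$. Suppose $G_{a_k}=Q_k$ for some $1\le k<L$. A bid $b$ by $a_{k+1}$ is selected in $a_k$ when $T_k\le b$. In that case $a_k$ bids $C_k(Q_{k+1}(b))$. Therefore

$$G_{a_{k+1}}(b)=\min\{1,Q_{k+1}(b)/q_k\}\cdot\max\{Q_{k+1}(b),q_k\}=Q_{k+1}(b),$$

which proves the first claim.

The win probabilities available to $a_k$ form the interval $[q_k,1]$, and the cheapest bid that achieves $q$ is $C_k(q)$. If winning is worth $t$ to $a_k$, it thus maximizes

$$q\,(t-C_k(q))=qt-\int_{q_k}^qC_{k+1}(y)\,dy .$$

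For an exchange, this concave function is maximized at $q=\max\{q_k,Q_{k+1}(t)\}$, which corresponds to the prescribed bid. For the DSP $a_L$, we have $t=1$ and the function is constant, so bidding $0$ is optimal. This proves the second claim.

Finally, suppose that $a_{k+1}$ bids $0$, where $1\le k<L$. The highest bid in $a_k$ is then $T_k\le C_{k+1}(q_k)$. So $Q_{k+1}(T_k)\le q_k$, and $a_k$ bids $0$ as well. It wins with probability $Q_k(0)=q_k$. ☐

*Proof of Proposition 2.* The two DSPs attached to $a_k$ earn zero. A lower bid loses to the twin, and a higher bid cannot earn a positive amount. With Lemma 3, the profile is an equilibrium. Assumption 1 holds because the $\xi_k$ are independent. Also $\mathrm{OPT}=1$, because every $T_k<1$.

One of the twins at $a_k$ receives the impression exactly when $a_k$ is on the winning path and $T_k>0$. The former event has probability $q_k$ and is independent of $T_k$. The welfare is therefore

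$$q_L+\sum_{k=0}^{L-1}q_k\,\mathbb ET_k=\sum_{k=0}^{L}\int_0^{q_k}C_{k+1}(y)\,dy. \tag{A.3}$$

Let $J_k=\int_0^1C_{k+1}(q)\,\omega_k(\ln(1/q))\,dq$. Then $J_0$ is the term $k=0$ of (A.3), and $J_L=\rho_L$. For $k\ge1$, (5) and Fubini's theorem give

$$J_{k-1}=\int_{q_k}^1C_{k+1}(y)\int_0^{\ln(1/y)}\omega_{k-1}(s)\,ds\,dy=\int_{q_k}^1C_{k+1}(y)\,\omega_k\big(\ln(1/y)\big)\,dy,$$

because $\ln(1/y)\le s_k$ on this range. For $y\le q_k$ we have $\omega_k(\ln(1/y))=1$. Hence $J_k-J_{k-1}=\int_0^{q_k}C_{k+1}$, and (A.3) telescopes to $\rho_L$. ☐

*Proof of Proposition 3.* Take $\bar v=2$ and $q_1=\dots=q_L=q_*=e^{-L/e}$. Then $T_k=0$ for $k\ge1$, so we attach no further DSPs to the exchanges.

Let $\Gamma_n$ be the CDF of a sum of $n$ independent standard exponential variables. In the variable $\sigma=\ln(q/q_*)$, relation (5) is convolution with the exponential density. Hence $C_1(q)=\Gamma_L(\sigma)$ for $q\ge q_*$. Define $\nu(q)=0$ for $q\le q_*$, and otherwise

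$$\nu(q)=C_1(q)+2qC_1'(q)=\Gamma_L(\sigma)+\frac{2\sigma^{L-1}e^{-\sigma}}{(L-1)!}.$$

Since $\sigma\le L/e\le L-1$, the function $\nu$ is continuous and strictly increasing on $[q_*,1]$. It satisfies $\nu\le2(qC_1)'=2C_2\le2$.

Attach two DSPs to the header auction. They have independent types $\eta_1,\eta_2$ with $\mathbb P(\eta_i\le q)=\sqrt q$ on $[0,1]$. DSP $i$ has value $\nu(\eta_i)$ and bids $C_1(\eta_i)$, which is a function of its value. The larger type is uniform on $[0,1]$, so Lemma 3 applies.

It remains to check these two DSPs. A bid of $0$ loses to the spine. For a DSP with value $v$, a bid $C_1(q)$ with $q>q_*$ earns $\sqrt q\,(v-C_1(q))$. The derivative of this payoff in $q$ is $(v-\nu(q))/(2\sqrt q)$. So the prescribed bid is optimal among such bids, and its payoff is nonnegative. Bids above $C_1(1)$ are worse than $C_1(1)$. The profile is therefore an equilibrium.

Its welfare is

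$$q_*+\int_{q_*}^1\nu(q)\,dq\le q_*+2C_1(1)=e^{-L/e}+2\,\Gamma_L(L/e).$$

Chernoff's bound with parameter $e-1$ gives $\Gamma_L(L/e)\le e^{(e-1)L/e}e^{-L}=e^{-L/e}$. Since $\mathrm{OPT}\ge1$, the claim follows. ☐

*Proof of Proposition 4.* Take $\bar v=2$. The header auction has three children: two DSPs with a common value $T$, and an exchange that wins ties. The exchange has a single DSP, with value $v$. With probability $1-\varepsilon$, we have $(v,T)=(1,2\varepsilon)$. Otherwise $(v,T)=(1+\eta,\varepsilon\eta)$, where $\eta$ is uniform on $(0,1]$.

The twins bid $T$, which is optimal as in Proposition 2. The DSP behind the exchange bids $v-1$. On receiving $t$, the exchange bids $\varepsilon\min\{t,1\}$.

For $t\in(0,1]$, the exchange's posterior is $T=\varepsilon t$, so its bid is optimal. For $t=0$, bidding $0$ is optimal under any belief. For $t>1$, let the exchange believe that $T=\varepsilon$.

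A DSP with value $1+\eta$ wins exactly when it bids at least $\eta$, so bidding $\eta$ is optimal. A DSP with value $1$ loses with every bid in $[0,1]$, because the forwarded bid is at most $\varepsilon<2\varepsilon$. Bids above $1$ cannot help either type, whatever the exchange believes.

The welfare is at most $(1-\varepsilon)\,2\varepsilon+2\varepsilon\le4\varepsilon$, while $\mathrm{OPT}\ge1$. ☐

### Appendix A.2 Proofs of Results in Section 4

*Proof of Theorem 2.* We use the following result of Matsui and Ano [18, Sections 3 and 4]. Let $\Xi_k$ be the set of vectors $(b_k,\dots,b_1)$ of nonnegative integers for which there is an index $j^*\in\{1,\dots,k\}$ such that

- $b_k+\dots+b_j<k-j+1$ for $j^*<j\le k$;
- $b_k+\dots+b_{j^*}=k-j^*+1$;
- $b_j=0$ for $j<j^*$.

The system

$$\sum_{b\in\Xi_k}\ \prod_{j=1}^k\frac{\lambda_j^{b_j}}{b_j!}=1,\qquad k=1,\dots,L, \tag{A.4}$$

has a unique solution, and $\lim_NP_N(L)=\sum_{k=1}^L e^{-(\lambda_1+\dots+\lambda_k)}$. By (4), it suffices to show that $\lambda_j=s_j-s_{j-1}$ solves (A.4).

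Let $1\le j\le n$. On $[s_{j-1},s_j]$ we have $\omega_{j-1}=1$, and $\omega_m'=\omega_{m-1}$ for $j\le m\le n$. Taylor's formula on this interval is therefore exact:

$$\omega_n(s_j)=\sum_{i=0}^{n-j}\frac{\lambda_j^i}{i!}\,\omega_{n-i}(s_{j-1})+\frac{\lambda_j^{\,n-j+1}}{(n-j+1)!}. \tag{A.5}$$

Start from $1=\omega_k(s_k)$ and apply (A.5) for $j=k,k-1,\dots,1$, writing $b_j$ for the exponent of $\lambda_j$. At step $j$, the index is $n=k-(b_k+\dots+b_{j+1})$. A term continues to the next step when $b_k+\dots+b_j<k-j+1$, and it terminates when equality holds. A term that never terminates ends with a factor $\omega_m(0)$ with $m\ge1$, which is zero. The surviving terms are exactly those indexed by $\Xi_k$, and this proves (A.4). ☐

*Proof of Lemma 4.* Extend each $\omega_k$ by zero to the negative axis. Call $f$ *steeper* than $g$ if there are no $c\in\mathbb R$ and $s<s'$ with

$$f(s+c)>g(s)\quad\text{and}\quad f(s'+c)<g(s').$$

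The step function $\omega_0$ is steeper than $\omega_1$.

Suppose that $\omega_k$ is steeper than $\omega_{k+1}$, but that the displayed inequalities hold for $f=\omega_{k+1}$ and $g=\omega_{k+2}$. Put $h(r)=\omega_k(r+c)-\omega_{k+1}(r)$. By (3), $\int_{-\infty}^sh>0>\int_{-\infty}^{s'}h$. So $h$ is positive somewhere before $s$ and negative somewhere in $(s,s')$, which is a contradiction. Hence $\omega_k$ is steeper than $\omega_{k+1}$ for every $k$.

For $\delta>0$, take $c=s_k-s_{k+1}-\delta$ and $s'=s_{k+1}$. Then $\omega_k(s'+c)<1=\omega_{k+1}(s')$. Steepness forces

$$\omega_k(s_k-\delta-r)\le\omega_{k+1}(s_{k+1}-r)\qquad\text{for all }r>0 .$$

Integrating over $r$ and letting $\delta\downarrow0$ shows that $\int_0^{s_k}\omega_k$ is nondecreasing in $k$. By the definition of $s_{k+1}$, this integral equals $1-(s_{k+1}-s_k)$. So the increments are nonincreasing.

Finally, $1=\omega_k(s_k)\le s_k^k/k!$ gives $s_k\ge(k!)^{1/k}\ge k/e$. A nonincreasing sequence whose running averages are all at least $1/e$ has every term at least $1/e$. ☐

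*Proof of Theorem 3.* (1) *An exact identity.* For $\theta>0$, let $\varphi_k(\theta)=\theta\int_0^\infty\omega_k(s)e^{-\theta s}ds$. As in (4), $\theta\varphi_{k+1}=\varphi_k-e^{-\theta s_{k+1}}$, and $\varphi_0=1$. Hence

$$\theta^n\varphi_n(\theta)=1-\sum_{k=1}^n\theta^{k-1}e^{-\theta s_k}.$$

Since $s^n/n!\le e^{es-n}$, we have $\omega_n(s)\le\min\{1,e^{es-n}\}$. For $0<\theta<e$, this gives

$$\theta^n\varphi_n(\theta)\le\frac e{e-\theta}\big(\theta e^{-\theta/e}\big)^n\longrightarrow0 .$$

Therefore $\sum_{k\ge1}\theta^ke^{-\theta s_k}=\theta$ for $0<\theta<e$. The case $\theta=1$ shows that

$$\rho_L=\sum_{k>L}e^{-s_k}. \tag{A.6}$$

Now put $\theta=e(1-\varepsilon)$ and $w=(1-\varepsilon)e^{\varepsilon}$, where $0<\varepsilon<1$. The identity becomes

$$\sum_{k\ge1}w^k\alpha_k^{1-\varepsilon}=e(1-\varepsilon). \tag{A.7}$$

We have $w\le e^{-\varepsilon^2/2}$. As $\varepsilon\downarrow0$, $w$ increases continuously to $1$, with $1-w\sim\varepsilon^2/2$. Fatou's lemma gives $\sum_k\alpha_k\le e$.

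(2) *Removing the exponent $1-\varepsilon$.* Let

$$R(\varepsilon)=\sum_kw^k\big(\alpha_k^{1-\varepsilon}-\alpha_k\big)\ge0 .$$

The terms with $k>\varepsilon^{-3}$ contribute at most $\sum_{k>\varepsilon^{-3}}e^{-k\varepsilon^2/2}=o(\varepsilon)$. For $\varepsilon\le1/4$ and $k\le\varepsilon^{-3}$, there is an absolute constant $M$ such that

$$\frac{\alpha_k^{1-\varepsilon}-\alpha_k}{\varepsilon}\le\alpha_k^{1-\varepsilon}\ln\frac1{\alpha_k}\le M\big(\alpha_k\ln k+k^{-3/2}\big). \tag{A.8}$$

Indeed, if $\alpha_k\ge k^{-3}$, then $\alpha_k^{-\varepsilon}\le\varepsilon^{-9\varepsilon}\le e^{9/e}$ and $\ln(1/\alpha_k)\le3\ln k$. If $\alpha_k<k^{-3}$, the middle term is at most $4\alpha_k^{1/2}\le4k^{-3/2}$.

Summing (A.8) gives $R(\varepsilon)=O(\varepsilon\ln(1/\varepsilon))$. By (A.7), $\sum_kw^k\alpha_k=e-e\varepsilon-R(\varepsilon)$. Letting $\varepsilon\downarrow0$ shows that $\sum_k\alpha_k=e$, and so

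$$\sum_k\alpha_k(1-w^k)=e\varepsilon+R(\varepsilon). \tag{A.9}$$

For $k\ge\varepsilon^{-2}$ we have $1-w^k\ge1-e^{-1/2}$. Thus (A.9) implies that the tails $\tau_n=\sum_{k>n}\alpha_k$ are $O(n^{-1/2}\ln n)$. Summing over dyadic blocks shows that $\sum_k\alpha_k\ln k<\infty$. The right side of (A.8) is therefore summable, and dominated convergence gives $R(\varepsilon)/\varepsilon\to A<\infty$.

(3) *Tauberian step.* By (A.9), as $w\uparrow1$,

$$\sum_{n\ge0}\tau_nw^n=\frac{\sum_k\alpha_k(1-w^k)}{1-w}\sim\sqrt2\,(e+A)\,(1-w)^{-1/2}.$$

We use Karamata's theorem [11, Section XIII.5, Theorem 5]: if $\tau_n\ge0$ is monotone and $\sum_n\tau_nw^n\sim c\,(1-w)^{-1/2}$ as $w\uparrow1$, then $\tau_n\sim c/\sqrt{\pi n}$. It gives $\tau_n\sim2\kappa n^{-1/2}$.

By Lemma 4, $\alpha_k$ is nonincreasing. For fixed $\delta\in(0,1)$ and $m=\lfloor\delta n\rfloor$, it follows that

$$\tau_n-\tau_{n+m}\le m\,\alpha_n\le\tau_{n-m}-\tau_n .$$

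Letting $n\to\infty$ and then $\delta\downarrow0$ yields $\alpha_n\sim\kappa n^{-3/2}$. Taking logarithms gives the expansion of $s_L$.

Finally, (A.6) can be written as

$$\rho_L=e^{-L/e}\,\alpha_L^{1/e}\sum_{j\ge1}e^{-j/e}\Big(\frac{\alpha_{L+j}}{\alpha_L}\Big)^{1/e}.$$

Each ratio $\alpha_{L+j}/\alpha_L$ is at most $1$ and tends to $1$. By dominated convergence, the sum tends to $1/(e^{1/e}-1)$, which completes the proof. ☐
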